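\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{tw}{Theorem}[section]
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Geometric Ergodicity of Skewed SV-CHARME models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric ergodicity of switching volatility models is usually deduced from the general theory of irreducible Markov chains. We give a short, self-contained proof for the skewed SV-CHARME model of Rydlewski and Snarska. Their theorem needs an unstated condition which keeps the noise from dying out, and an example shows that it is false without one. Our proof works under a condition that is necessary as well as sufficient for geometric ergodicity with weight $1+x^2$.
\end{abstract}

\begin{keyword}
Markov switching\sep geometric ergodicity\sep Doeblin's argument\sep weighted total variation\sep asymmetric stochastic volatility
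\end{keyword}

\end{frontmatter}

\section{Introduction}

Financial returns are often skewed, and their volatility reacts differently to gains and to losses. Among conditional volatility models, such effects are described by the specifications of Nelson (1991) \cite{Nel91} and of Glosten, Jagannathan and Runkle (1993) \cite{GJR93}. Stochastic volatility (SV) counterparts were studied by Harvey and Shephard (1996) \cite{HS96} and Tsiotas (2012) \cite{Tsi12}. In the CHARME models of Stockis, Franke and Tadjuidje Kamgaing (2010) \cite{SFT10}, a hidden Markov chain switches between several nonparametric autoregressions. Rydlewski and Snarska (2012) \cite{RS12} added a skewness term to each regime and stated a geometric ergodicity theorem for the resulting process. For CHARME models with iid regimes, G\'omez Garc\'ia, Fadili and Chesneau (2020) \cite{GFC20} obtained a different kind of stability, weak dependence, from Lipschitz conditions.

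Geometric ergodicity matters because it leads to mixing rates and central limit theorems. The proof in \cite{RS12} writes the transition probabilities over many steps as iterated integrals. From these it argues that the chain is irreducible and aperiodic and that compact sets are small, and it then applies Theorem 15.0.1 of Meyn and Tweedie (1993) \cite{MT93}, which rests on renewal theory. Hairer and Mattingly (2011) \cite{HM11} found an elementary replacement for this last step by tuning a weighted norm, and Ca\~nizo and Mischler (2021) \cite{CM21} simplified their argument. Attali (2004, 2026) \cite{Att04,Att26} developed a route for discontinuous coefficients, which again passes through irreducibility, aperiodicity and petite sets.

Our purpose is to prove the theorem of \cite{RS12} directly. We need a density for one step only, and the convergence follows from a single inequality, (\ref{eq:key}) below. No ergodic theorem is quoted. Apart from Chebyshev's inequality, we use only the completeness of weighted total variation and the fact that a finite irreducible aperiodic transition matrix has a positive power.

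One correction is unavoidable. As stated in \cite{RS12}, the theorem is false: its assumptions allow the noise to die out, and then there may be no stationary law. We therefore add Assumption \ref{a:9}, which follows from the continuity that is used without proof in \cite{RS12}. Section \ref{s:last} gives the counterexample. It also shows that our proof applies to every model for which the bound sought by the original argument is true.

\section{The skewed SV-CHARME model}

Let $\{Q_t\}$ be a hidden Markov chain on $\{1,\dots,K\}$, and let $S_{tk}$ be the indicator of $\{Q_t=k\}$. The theorem of \cite{RS12} is formulated for the first order model
\begin{equation}
X_t=\sum_{k=1}^K S_{tk}\left(m_k(X_{t-1})+\sigma_k(X_{t-1})\epsilon_t+A_k(X_{t-1})\iota_t^2\right).
\label{eq:model}
\end{equation}
Here $m_k,\sigma_k,A_k$ are real Borel functions with $A_k>0$, and $\{\epsilon_t\}$, $\{\iota_t\}$ are two independent iid sequences. With $(\epsilon,\iota)$ a copy of $(\epsilon_t,\iota_t)$, put
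$$
Y_k(x)=m_k(x)+\sigma_k(x)\epsilon+A_k(x)\iota^2,\qquad s_k(x)=\max\{|\sigma_k(x)|,A_k(x)\}.
$$
Thus $Y_k(x)$ is the result of one step from $x$ in regime $k$, and $s_k(x)$ is the scale of its noise.

\subsection{Model definition}

The first eight assumptions are those of \cite{RS12}, in the same order.

\begin{ass}\label{a:1}
The chain $\{Q_t\}$ is stationary, irreducible and aperiodic. Its transition probabilities are denoted by $a_{ij}$.
\end{ass}
\begin{ass}\label{a:2}
Given $Q_{t-1}$, the regime $Q_t$ is independent of the earlier observations $X_{t-1},X_{t-2},\dots$
\end{ass}
\begin{ass}\label{a:3}
Given $Q_{t-1}$ and the earlier observations, $Q_t$ is independent of $(\epsilon_t,\iota_t)$.
\end{ass}
\begin{ass}\label{a:4}
The pair $(\epsilon_t,\iota_t)$ is independent of the earlier observations.
\end{ass}
\begin{ass}\label{a:5}
All the coefficients $m_k,\sigma_k,A_k$ are locally bounded.
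\end{ass}
\begin{ass}\label{a:6}
The variables $\epsilon$ and $\iota$ have densities $f$ and $g$, both continuous and strictly positive on $\R$.
\end{ass}
\begin{ass}\label{a:7}
$E\epsilon=E\iota=0$, $E\epsilon^2=E\iota^2=1$ and $\kappa=E\iota^4<\infty$.
\end{ass}
\begin{ass}\label{a:8}
With $v_k=m_k^2+\sigma_k^2+\kappa A_k^2+2m_kA_k$,
$$
\max_{i}\ \limsup_{|x|\to\infty}\ \frac{1}{x^2}\sum_{k=1}^K a_{ik}v_k(x)<1 .
$$
\end{ass}

We identify the vector $(S_{t1},\dots,S_{tK})$ with $Q_t$. As in \cite{RS12}, Assumptions \ref{a:1}--\ref{a:4} are understood to say that $Z_t=(Q_t,X_t)$ is a Markov chain with kernel
\begin{equation}
P\big((i,x),\{k\}\times B\big)=a_{ik}\Pr\big(Y_k(x)\in B\big).
\label{eq:kernel}
\end{equation}
(Assumption \ref{a:3} is worded there with ``uncorrelated'', but it is used as independence to obtain this formula.) The added hypothesis is the following.

\begin{ass}\label{a:9}
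For at least one $k$, the scale $s_k$ is bounded away from zero on each compact set.
\end{ass}

Since $A_k>0$, this holds automatically if one of the functions $A_k$ is continuous. It also holds if one $\sigma_k$ is continuous and positive, or is bounded below by a positive constant.

Throughout, $z=(i,x)$ is a state, and $\Pr_z$, $E_z$ refer to the chain with $Z_0=z$. For a signed measure $\mu$ and a weight $V>0$ we write $\mu(\phi)=\int\phi\,d\mu$ and
$$
\|\mu\|_V=\int V\,d|\mu|=\sup_{|\phi|\le V}|\mu(\phi)| .
$$

\begin{tw}\label{t:main}
If Assumptions \ref{a:1}--\ref{a:9} hold, then $\{Z_t\}$ is geometrically ergodic. More precisely, there are an invariant probability measure $\Pi$ and constants $C<\infty$, $\rho\in(0,1)$ such that
\begin{equation}
\|P^t(z,\cdot)-\Pi\|_{1+x^2}\le C(1+x^2)\rho^t\qquad\mbox{for all } z=(i,x) \mbox{ and } t\ge0 .
\tag{G}\label{eq:G}
\end{equation}
\end{tw}

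\noindent Proof.
1. \emph{Second moments.} Assumption \ref{a:7} gives $EY_k(x)^2=v_k(x)$. By Assumption \ref{a:8} for large $|x|$ and Assumption \ref{a:5} for the remaining $x$, there are $\lambda\in(0,1)$ and $b>0$ with
$$
E_zX_1^2=\sum_k a_{ik}v_k(x)\le\lambda x^2+(1-\lambda)b .
$$
By induction,
\begin{equation}
E_zX_t^2\le\lambda^tx^2+b\qquad(t\ge0).
\label{eq:mom}
\end{equation}

\noindent 2. \emph{Reaching the noise.} We claim the following.
\begin{quote}
(N) For every $R>0$ there are a regime $k$, an integer $n\ge1$ and a bounded Borel set $D\subset\R$ such that $\inf_Ds_k>0$ and
$$
\inf_{i,\ |x|\le R}\ {\Pr}_{(i,x)}\big(Q_n=k,\ X_{n-1}\in D\big)>0 .
$$
\end{quote}
Take $k$ from Assumption \ref{a:9} and $D=[-L,L]$. Assumption \ref{a:1} provides $n\ge1$ and $\theta>0$ with $\Pr_z(Q_n=k)\ge\theta$ for all $z$. By (\ref{eq:mom}) and Chebyshev's inequality, the probability in (N) is at least $\theta-(R^2+b)/L^2$, which is positive for large $L$.

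From now on $R^2=8b/(1-\lambda)$, and $k,n,D$ are as in (N).

\medskip
\noindent 3. \emph{One noisy step.} Let $\ell=\inf_Ds_k$, let $M$ bound $|m_k|$ and $s_k$ on $D$, and put $J=[2M+1,2M+2]$. The variables $\epsilon$, $-\epsilon$ and $\iota^2$ have densities
$$
f(u),\qquad f(-u),\qquad \frac{g(\sqrt u)+g(-\sqrt u)}{2\sqrt u}\qquad(u>0).
$$
These are continuous and positive, so all three exceed some $q>0$ on the interval $I=[1/M,(4M+2)/\ell]$.

For $y\in D$, single out the noise term with the larger coefficient:
$$
Y_k(y)=m_k(y)+s_k(y)\xi+r\eta,
$$
where $|r|\le M$ and $(\xi,\eta)$ is $(\pm\epsilon,\iota^2)$ or $(\iota^2,\epsilon)$. If $|\eta|\le1$ and $u\in J$, then $(u-m_k(y)-r\eta)/s_k(y)\in I$. Given such a value of $\eta$, the density of $Y_k(y)$ on $J$ is therefore at least $q/M$. Hence, for Borel $B\subset J$,
$$
\Pr\big(Y_k(y)\in B\big)\ge\frac qM\Pr\big(|\epsilon|\le1,|\iota|\le1\big)\,\mathrm{Leb}(B).
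$$
Apply this to the $n$th step of the chain, on the event in (N). With $U$ the uniform law on $\{k\}\times J$, we obtain $\alpha\in(0,1]$ such that
\begin{equation}
P^n(z,\cdot)\ge\alpha U\qquad\mbox{whenever }|x|\le R .
\label{eq:min}
\end{equation}

\noindent 4. \emph{Contraction.} Put
$$
c=2b/\alpha,\qquad V(z)=c+x^2,\qquad \nu=\frac{2b}{U(V)}\,U .
$$
Then $\nu(V)=2b$, and $\nu\le\alpha U$ because $U(V)\ge c$.

If $|x|\le R$, the measure $P^n(z,\cdot)-\nu$ is nonnegative by (\ref{eq:min}), so its $V$-norm equals $P^nV(z)-2b$. If $|x|>R$, its norm is at most $P^nV(z)+2b$, and the extra $4b$ is less than $\frac{1-\lambda}2x^2$ by the choice of $R$. Since $P^nV(z)\le c+b+\lambda x^2$ by (\ref{eq:mom}), every $z$ satisfies
\begin{equation}
\|P^n(z,\cdot)-\nu\|_V\le c-b+\tfrac{1+\lambda}2x^2\le\gamma V(z),
\label{eq:key}
\end{equation}
where $\gamma=\max\{1-\frac\alpha2,\frac{1+\lambda}2\}<1$.

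Let $\mu$ be a signed measure of total mass zero with $\|\mu\|_V<\infty$. Then
$$
\mu P^n=\int\big(P^n(z,\cdot)-\nu\big)\,\mu(dz),
$$
so (\ref{eq:key}) gives $\|\mu P^n\|_V\le\gamma\|\mu\|_V$. Every $P^t$ preserves total mass and has norm at most $2$, because $P^tV\le V+b\le2V$. Consequently
\begin{equation}
\|\mu P^t\|_V\le2\gamma^{\lfloor t/n\rfloor}\|\mu\|_V\qquad(t\ge0).
\label{eq:dec}
\end{equation}

Fix a state $z_0$. With $\mu=P(z_0,\cdot)-\delta_{z_0}$, inequality (\ref{eq:dec}) shows that the increments of the sequence $P^t(z_0,\cdot)$ have summable norms. The sequence thus converges in $\|\cdot\|_V$ to a probability measure $\Pi$ with $\Pi(V)<\infty$, and $\Pi P=\Pi$ because $P$ is bounded. With $\mu=\delta_z-\Pi$, the same inequality gives
$$
\|P^t(z,\cdot)-\Pi\|_V\le2\gamma^{\lfloor t/n\rfloor}\big(V(z)+\Pi(V)\big).
$$
As $V$ lies between two positive multiples of $1+x^2$, this is (\ref{eq:G}) with $\rho=\gamma^{1/n}$.
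$\hfill\square$

\subsection{The role of the last assumption}\label{s:last}

Assumption \ref{a:9} cannot simply be deleted.

\medskip
\noindent\textbf{Example.} Let $K=1$, let $\epsilon$ and $\iota$ be standard normal, and put
$$
m_1=0,\qquad \sigma_1(x)=A_1(x)=\begin{cases}|x|/3,&x\ne0,\\ 1,&x=0.\end{cases}
$$
Both $\sigma_1$ and $A_1$ are positive, and $v_1(x)=\frac49x^2$ for $x\neq0$, so Assumptions \ref{a:1}--\ref{a:8} hold. Each $Y_1(x)$ has a density. Hence, from any starting point and for all $t\ge1$, we have $X_t\ne0$ almost surely and $EX_{t+1}^2=\frac49EX_t^2$. An invariant probability measure $\Pi$ would satisfy, for every $u>0$,
$$
\Pi(|x|>u)=\int{\Pr}_x(|X_t|>u)\,\Pi(dx)\longrightarrow0 ,
$$
and so $\Pi(\{0\})=1$. But $\Pi(\{0\})=\int\Pr_x(X_1=0)\,\Pi(dx)=0$. The process therefore has no stationary law, and it is not geometrically ergodic.

\medskip
What the proof really uses is (N), and this is exactly what Assumptions \ref{a:1}--\ref{a:8} lack.

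\begin{tw}\label{t:iff}
Suppose that Assumptions \ref{a:1}--\ref{a:8} hold. Then (\ref{eq:G}) holds for some $\Pi$, $C$ and $\rho\in(0,1)$ if and only if (N) holds.
\end{tw}

\noindent Proof. Steps 1, 3 and 4 above do not use Assumption \ref{a:9}, so (N) implies (\ref{eq:G}).

Conversely, assume (\ref{eq:G}). Since $\sum_ka_{jk}=1$, some $k$ has $\int a_{jk}\,\Pi(dj,dy)>0$. The sets $D_L=\{y:|y|\le L,\ s_k(y)\ge1/L\}$ increase to $\R$ because $A_k>0$. For large $L$, the function $\phi(j,y)=a_{jk}\mathbf 1_{D_L}(y)$ therefore has $\Pi(\phi)>0$. If $|x|\le R$, then
$$
{\Pr}_z\big(Q_n=k,\ X_{n-1}\in D_L\big)=P^{n-1}\phi(z)\ge\Pi(\phi)-C(1+R^2)\rho^{n-1},
$$
and the right side is positive for large $n$.
$\hfill\square$

\section{Summary and remarks}

We have obtained geometric ergodicity of the skewed SV-CHARME model from a moment bound, a one-step density bound and inequality (\ref{eq:key}). The argument of \cite{RS12} applies \cite[Theorem 15.0.1]{MT93} with the weight $1+x^2$, and so yields (\ref{eq:G}) whenever it is valid. By Theorem \ref{t:iff}, the present proof covers all those cases.

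The gap in \cite{RS12} is in its third step, where the transition probabilities are taken to be continuous in $x$. This does not follow from Assumptions \ref{a:1}--\ref{a:8}. In fact, continuity of $x\mapsto\Pr(Y_k(x)\in B)$ for all bounded intervals $B$ already implies Assumption \ref{a:9}. Otherwise we could find $x_j\to x$ with $s_k(x_j)\to0$ and $m_k(x_j)\to a$ for some $a\in\R$. Then $Y_k(x_j)\to a$ in probability, and continuity would force $Y_k(x)=a$ almost surely, contradicting $A_k(x)>0$.

Several ingredients are not new. Step 1 is the drift computation of \cite{RS12}, which follows \cite{SFT10}, and lower bounds on the volatility are a customary hypothesis for models of this type. Step 4 proves a form of Harris' theorem. In it, subtracting a common measure is Doeblin's idea, adjusting the constant in the weight is due to Hairer and Mattingly \cite{HM11}, and working with measures of mass zero follows Ca\~nizo and Mischler \cite{CM21}; see also the survey \cite{ADO23}. Removing the minorizing measure on the small set alone is standard too, and is used for instance by Herv\'e and Ledoux \cite{HL13} to bound the essential spectral radius.

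The simplification has two sources. First, Chebyshev's inequality disposes of the first $n-1$ steps, so that no iterated densities appear, and irreducibility and aperiodicity of $\{Z_t\}$ need not be checked. Second, the same measure $\nu$ is subtracted at every state, even where it is not a lower bound. This replaces the comparison of pairs of states in \cite{HM11}, and the local coupling lemma in \cite{CM21}, by the one-point estimate (\ref{eq:key}).

\end{document}
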